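# Induction of Higher Order: An Axiomatic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Schmeidler showed that a predictor who obeys their combination axiom adds up fixed degrees of support over past cases. The axiom fails when the predictor learns from the data which cases are relevant, and also when she predicts by regression. We give a representation theorem that covers such reasoning. Combination allows the ranking of two eventualities to be reversed at most once as one database is gradually replaced by another. We allow $k$ reversals, and assume that suitable evidence can teach the predictor any rule of order $k-1$. Under continuity, she must then rank eventualities by adding up degrees of support over tuples of at most $k$ cases, and these numbers are essentially unique. For $k=2$ this axiomatizes second-order induction: similarity is itself a sum over past cases. Special cases include classification with a learned kernel and linear regression.

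## 1 Introduction

Experience supplies precedents, and it also shows which precedents matter. Gilboa and Schmeidler (2003), henceforth GS, axiomatized the first of these roles. Their combination axiom says that a conclusion supported by each of two databases is supported by their union. It leads to a rule in which each case lends a fixed degree of support to each eventuality. GS also described reasoning to which the axiom does not apply. The following examples are adapted from their discussion.

**Example 1:** Mary chose restaurant $x$ over $y$, so one expects John to do the same. A second database says nothing about $x$ or $y$, but shows that John and Mary usually disagree. Given both databases, one expects John to choose $y$.

**Example 2:** A statistician fits a regression line and ranks the possible values of the next observation by their distance from the fitted value. Two samples may each lead to a high prediction while their union leads to a low one.

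**Example 3:** A long run of heads suggests that a coin is biased, and so does a long run of tails. The pooled counts suggest that it is fair.

GS regarded the first two difficulties as fundamental. The first is *second-order induction*, the learning of the similarity function. The second arises when induction is followed by deduction within a model. We show that one weakening of the combination axiom admits all three examples and still determines the form of the prediction rule.

**The prediction rule** Let $M(c)$ be the weight of cases of type $c$ in the database $M$. A rule of *order two* ranks each eventuality $x$ by

$$v_0(x)+\sum_c v_1(x,c)M(c)+\sum_{c,d}v_2(x,c,d)M(c)M(d).$$

The support that case $c$ lends to $x$ is now $v_1(x,c)+\sum_d v_2(x,c,d)M(d)$. Thus the support is itself learned, by a rule of the GS type. A rule of *order $k$* sums over tuples of up to $k$ cases.

In Example 1, let $m$ be the net number of times Mary chose $x$ over $y$, and let $n$ be the number of her agreements with John less the number of disagreements. The advantage of $x$ may be taken to be $m(1+n)$. In Example 3, with $h$ heads and $t$ tails, the usual test declares a bias when $(h-t)^2-4(h+t)>0$. Both rules have order two. Section 3 treats Example 2.

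**Axiomatization** Replace one database by another, a little at a time, and watch the ranking of two eventualities. Combination permits one reversal. Our main axiom permits $k$. It says nothing about where the reversals occur, and it makes no reference to tuples or sums.

The diversity axiom of GS says that evidence can bring about any ranking of four eventualities. Ours says that evidence can bring about any *rule of order $k-1$* for ranking them, on any finite list of databases. For $k=2$, this means that the predictor can be taught any similarity function.

A predictor who can be taught this much must sometimes reverse herself $k$ times. We prove that, given continuity, she never does so more often if and only if she follows a rule of order $k$.

**Methodological remarks** Later axiomatizations of case-based prediction have kept the sum over single cases. Billot, Gilboa, Samet, and Schmeidler (2005) derive probabilities, and Gilboa and Schmeidler (2010) add a constant term. Gilboa, Lieberman, and Schmeidler (2006) and Argenziano and Gilboa (2019) model second-order induction by fitting the similarity function to the data, but do not derive the fitting procedure from axioms on rankings. O'Callaghan (2019) is closest in motivation. He weakens diversity by requiring that rankings be extendable to new types of cases, an idea echoed in Corollary 2 below. His representation remains linear in the database.

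Bounds on the number of preference reversals were used by Bell (1988) to restrict utility functions for wealth. Chew, Epstein, and Segal (1991) derive quadratic utility from a symmetry of indifferences. The closest mathematical precedent is the theorem of Buekenhout (1969), which characterizes quadrics containing lines by incidence properties in a projective space. We treat every degree, observe only nonnegative databases, and need a single representation for many eventualities. Our proof rests on deriving from the axioms an identity that Carnot (1803) found for algebraic curves.

Section 2 states the model and the result. Section 3 relates the result to statistical methods, and Section 4 discusses the axioms. All proofs are in the appendix.

## 2 Model and Result

### 2.1 The framework

Let $X$ be a set of at least two *eventualities* and $\mathbb T$ a set of *types* of cases. A *database* is a nonzero function $M:\mathbb T\to\mathbb R_+$ with finite support. Weights need not be integers. The set of databases is $\mathbb M$. For finite $T\subset\mathbb T$, those supported in $T$ form the set $\mathbb M_T\subset\mathbb R^T_+$. We identify a type with the database that gives it weight one and contains nothing else.

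For each $M\in\mathbb M$ the predictor has a relation $\succsim_M$ on $X$, read "at least as likely as", with strict part $\succ_M$ and indifference $\approx_M$.

A *score of order $k$* is a function

$$V(x,M)=\sum_{j=0}^{k}\ \sum_{c_1,\dots,c_j\in\mathbb T}v_j(x,c_1,\dots,c_j)\,M(c_1)\cdots M(c_j),$$

where each $v_j$ is real-valued and symmetric in the types. Equivalently, $V(x,\cdot)$ is a polynomial of degree at most $k$ on every $\mathbb M_T$. The score is *pure* if $v_j=0$ for all $j<k$.

### 2.2 The axioms

Fix an integer $k$.

**A1 Order:** Each $\succsim_M$ is a weak order.

**A2 At Most $k$ Reversals:** Let $M,N\in\mathbb M$ and $0\le t_0<\dots<t_{k+1}\le1$, and put $M_j=(1-t_j)M+t_jN$. If $x\succsim_{M_j}y$ for all even $j$ and $y\succsim_{M_j}x$ for all odd $j$, then $x\approx_{M_j}y$ for all $j$.

**A3 Continuity:** For all $x,y$ and all finite $T$, the set $\{M\in\mathbb M_T:x\succ_My\}$ is open in $\mathbb M_T$.

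**A4 Teachability:** Let $Y\subset X$ have at most four elements, and let $U$ be a pure score of order $k-1$ on $Y$. For every finite $F\subset\mathbb M$ and every integer $l\geq 1$ there is $N\in\mathbb M$ such that

$$U(x,M)>U(y,M)\quad\text{implies}\quad x\succ_{M+tN}y$$

for all $x,y\in Y$, $M\in F$, and $t\in\{1,\dots,l\}$.

One may think of $N$ as a lesson. After hearing it between one and $l$ times, the predictor evaluates the databases in $F$ as $U$ does. In Example 1, the record of John's and Mary's other choices is a lesson on how to use Mary's choice.

Suppose that $k=1$ and that rescaling a database does not affect the ranking. Then A2 is the combination axiom. A score of order zero is a fixed ranking, so that A4 amounts to the diversity axiom of GS, given A3.

### 2.3 The main results

**Theorem 1** *Let $k\ge2$, let $\mathbb T$ be infinite, and suppose that $\{\succsim_M\}_{M\in\mathbb M}$ satisfies A4. The following are equivalent:*

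*(i) A1, A2, and A3 hold;*

*(ii) there is a score $V$ of order $k$ such that, for all $M\in\mathbb M$ and $x,y\in X$,*

$$(*)\qquad x\succsim_My\quad\text{iff}\quad V(x,M)\ge V(y,M).$$

***Moreover***, *in this case a score $V'$ of order $k$ satisfies $(*)$ iff $V'=\lambda V+\beta$, where $\lambda>0$ and $\beta$ is a score of order $k$ that does not depend on $x$.*

A particular rule of order $k$ need not be teachable. It can, however, always be made part of a teachable one.

**Corollary 2** *Let $k\ge2$, and let the set of types be finite or infinite. A family of rankings is represented by a score of order $k$ iff it can be extended, to an infinite set of types, so that A1–A4 hold.*

### 2.4 Notes on the proof

For $k=1$, the databases that favor $x$ and those that favor $y$ form two convex sets, and a hyperplane separates them. For $k\ge2$ no separation argument is available. Most of our work therefore concerns a single pair of eventualities.

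Suppose that the ranking is reversed exactly $k$ times between databases $p$ and $q$, at the mixtures $(p+r_iq)/(1+r_i)$. If the advantage of $x$ over $y$ were a polynomial $Q$ of degree $k$, we would have

$$Q(p)/Q(q)=\prod_{i=1}^k(-r_i).$$

The right-hand side is observable, and we use it to define $Q$. The difficulty is to show that these numbers multiply to one around every closed polygon.

To do so we erect a pyramid over the polygon. Teachability and a fixed point theorem let us choose its apex so that the predictor is indifferent at certain prescribed points. By A2, indifference spreads along a broken line that winds $k-1$ times around the pyramid. One more winding must close the line, and this is the required identity.

A similar construction then reduces the problem of many eventualities to the linear one solved by GS.

### 2.5 Mathematical comments

The diversity axiom of GS cannot take the place of A4.

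**Proposition 3** *Let $k=2$. Axioms A1–A3, together with the occurrence of every strict ranking of every set of at most four eventualities, do not imply a representation of any order. Nor do they imply a representation of order two when each pair of eventualities separately has one.*

The bound in A2 is the smallest that a teachable predictor can respect.

**Remark 4** *If A4 holds, then for any distinct $x,y$ there is a segment of databases along which their strict ranking is reversed $k$ times.*

The terms of lower order reflect only the effect of sample size.

**Remark 5** *If, in Theorem 1, $\succsim_{2M}=\succsim_M$ for all $M$, then $V$ can be chosen to be pure.*

## 3 Axiomatization of Statistical Methods

### 3.1 Classification with a learned kernel

Let a case $c$ consist of a data point $z_c$ and its class. To classify a new point $z$, a kernel rule ranks each class by the sum of $M(c)\kappa(z,z_c)$ over the cases of that class. Now let the kernel depend on the data through

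$$\kappa_M(z,z')=\kappa_0(z,z')+\sum_dM(d)\,\kappa_1(z,z',d).$$

For instance, $\kappa_1(z,z',d)=\langle z,z_d\rangle\langle z',z_d\rangle$ makes two points similar when they are aligned with the same past observations. Any such classifier has order two.

One might have considered additive updating of the kernel a mere convenience. Theorem 1 gives a reason for it. If the predictor is teachable, any continuous way of learning similarity either produces a third reversal or yields the same rankings as additive updating of the support weights.

### 3.2 Regression

Let a case be a pair $(z_c,y_c)\in\mathbb R^d\times\mathbb R$. For $\lambda>0$ put

$$A_M=\lambda I+\sum_cM(c)z_cz_c^\top,\qquad b_M=\sum_cM(c)y_cz_c.$$

The ridge prediction at $z$ is $\hat y=z^\top A_M^{-1}b_M$. Since $\det A_M>0$, ranking values $y$ by their closeness to $\hat y$ is the same as ranking them by

$$V(y,M)=2y\,z^\top\operatorname{adj}(A_M)\,b_M-y^2\det A_M.$$

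This is a score of order $d$. With $\lambda=0$ it represents ordinary least squares wherever $A_M$ is invertible. Regression on a constant and one variable therefore has order two. In this instance, the two difficulties singled out by GS have the same form.

## 4 Discussion of the Axioms

**Reversals** Each reversal is an occasion on which moving further in one direction undoes the conclusion to which that direction had led. By Remark 4, a predictor who can learn rules cannot avoid this. A2 asks that she do it no more often than she must. A violation can be exhibited with $k+2$ rankings. Procedures that select the best-fitting similarity function from a large family may well violate the bound, and the theorem does not cover them.

**Teachability** A4 is strong. It requires lessons that can override any given finite collection of databases. Like diversity in GS, it concerns conceivable evidence rather than evidence actually collected. Corollary 2 shows that it places no restriction on a representable rule over a given set of types. For $k\ge3$ the axiom is recursive, since it refers to the rules characterized at the preceding order.

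**Weights** GS begin with integer numbers of cases. We impose the axioms on all nonnegative weights, which may be read as reliabilities, durations, or population shares. The proof uses this, because a reversal may occur at an irrational mixture. We do not know whether axioms imposed only on integer databases would suffice.

## Appendix: Proofs

**Proof of Theorem 1:** Suppose that (ii) holds. A1 and A3 are immediate. Along a segment, $V(x,\cdot)-V(y,\cdot)$ is a polynomial of degree at most $k$, so its divided difference at any $k+2$ points is zero. The coefficients of a divided difference are nonzero and alternate in sign. This gives A2.

From now on assume A1–A4. We use two classical results.

*The Poincaré–Miranda theorem* (Miranda (1940)). If $h:[-1,1]^m\to\mathbb R^m$ is continuous and $e_ih_i(e)\ge0$ whenever $|e_i|=1$, then $h$ has a zero.

*Gordan's theorem.* If finitely many linear functionals on a vector space are never all positive, then some nontrivial nonnegative combination of them is zero.

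For distinct $x,y$, let $\sigma_{xy}(M)$ equal $1$, $0$, or $-1$ according as $x\succ_My$, $x\approx_My$, or $y\succ_Mx$. We write $\sigma$ when the pair is fixed, and call $M$ a *tie* if $\sigma(M)=0$. A *line* in $\mathbb M$ is the intersection of $\mathbb M$ with the straight line through two distinct databases. A type is *fresh* if it has not yet appeared in the construction at hand.

### Step 1: Producing ties

**Lemma 1** *(a) Between two databases of opposite signs there is a tie. (b) A line with $k+1$ ties consists of ties. (c) On a line with exactly $k$ ties, two untied points separated by $j$ ties have signs whose product is $(-1)^j$.*

**Proof:** Part (a) follows from A3. For (b), apply A2 to the $k+1$ ties and any further point, exchanging $x$ and $y$ if necessary. In (c), if the product were $(-1)^{j+1}$, the two points and the $k$ ties would satisfy the hypothesis of A2 but not its conclusion. □

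We next pass from finite to compact sets in A4.

**Lemma 2** *Let $Y$ and $U$ be as in A4, let $K\subset\mathbb M_T$ be compact, and let $0<\varepsilon<1$. There is $N\in\mathbb M$ such that $x\succ_{M+tN}y$ whenever $x,y\in Y$, $M\in K$, $t\in[\varepsilon,1]$, and $U(x,M)-U(y,M)\ge\varepsilon$.*

**Proof:** Choose $\delta>0$ such that adding $t\delta\sum_{c\in T}c$, with $0\le t\le1$, to a member of $K$ changes each difference $U(x,\cdot)-U(y,\cdot)$ by less than $\varepsilon/2$. Take fresh types $a,b$ and distinct numbers $\gamma_x$, $x\in Y$. Put $N_0=a+b+\delta\sum_{c\in T}c$, and define a pure score of order $k-1$ by

$$U'(x,M)=\gamma_x\prod_{j=1}^{k-1}\bigl(M(a)-jM(b)\bigr)+\eta\,U(x,M|_T),$$

where $\eta>0$ is small. Let $O\subset\mathbb R^d$, $d=|T|+3$, be the open positive orthant of pairs $z=(M,t)$ with $M\in\mathbb M_{T\cup\{a,b\}}$.

Consider an ordered pair $x,y$. There are finitely many such pairs, and all choices below can be made for them simultaneously. Regard $D=U'(x,\cdot)-U'(y,\cdot)$ as a function on $O$. Call $(M+tN_0,t)$ a *target* if $M$ and $t$ satisfy the conditions of the lemma. The targets form a compact subset of $O$ on which $D>0$.

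Let $w_0$ be the unit vector of the coordinate $a$. For small $\eta$, the function $D$ changes sign $k-1$ times in $O$ on the line through any target $z$ in direction $w_0$. There are thus $k$ intervals of constant sign. In the interval containing $z$, pick a point on each side of $z$. In each other interval, pick one point. This gives $k+1$ points $z+s_iw_0$, with $s_i\ne0$, such that the signs of $D$ at these points alternate once a minus sign is inserted at $z$.

The same holds if $z$ and $w_0$ are moved slightly. By compactness, finitely many lists $(s_i)$ serve all targets, with $w_0$ replaced by any $w$ in one fixed ball around it. We may take all the points $z+s_iw$ to lie in one compact box $B\subset O$.

Given $N\in\mathbb M$, call $(M,t)\in B$ *bad* if $D(M)\ne0$ and $\sigma(M+tN)\ne\operatorname{sgn}D(M)$. Let $l$ be a positive integer. Applying A4 to $U'$ and dividing the resulting database by $l$, we obtain $N$ such that no point of $B\cap l^{-1}\mathbb Z^d$ is bad.

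The bad set is Borel by A3. By Lemma 1, it meets each segment parallel to an axis in a union of intervals whose number is bounded in terms of $k$. Replacing integrals by Riemann sums, one coordinate at a time, shows that its volume is $O(1/l)$, with a constant independent of $N$.

For a target $z$, the set of $w$ for which some $z+s_iw$ is bad has volume at most $\sum_i|s_i|^{-d}\,O(1/l)$. For large $l$ this is less than the volume of the ball, for all targets at once. Take $w$ in the ball and outside that set. The map $(M,t)\mapsto M+tN$ is affine, so A2 would be violated unless $\sigma=1$ at the image of $z$. Hence $N_0+N$ has the required property. □

Given databases $p_0,\dots,p_n$ and $u\in(-1,\infty)^n$, write

$$[u]=\frac{p_0+\sum_{j=1}^n(1+u_j)p_j}{1+\sum_{j=1}^n(1+u_j)}.$$

If the $p_j$ are affinely independent, this map is injective and takes segments to segments. It takes a half-line with direction $w\ge0$ to a segment ending at $\sum_jw_jp_j/\sum_jw_j$.

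Call a finite list of points of $\mathbb R^n$ *free* if polynomials of degree at most $k-1$ can take arbitrary values on it.

**Lemma 3** *Let $Y\subset X$ have two or three elements, and let $\bar p=(\bar p_1,\dots,\bar p_n)$ be databases. Let $u^1(p),\dots,u^m(p)\in(-1,\infty)^n$ be defined and continuous for $p$ near $\bar p$ in every $\mathbb M_T^n$ that contains $\bar p$. Suppose that they are free at $p=\bar p$. Then, for some finite $T$, there are $p\in\mathbb M_T^n$ arbitrarily close to $\bar p$ with the following property. For some database $p_0$, the databases $p_0,\dots,p_n$ are affinely independent, and all members of $Y$ are indifferent at each $[u^l(p)]$.*

**Proof:** Let $\alpha^l(p)\in\mathbb R^{n+1}$ be the vector of coefficients of $p_0,\dots,p_n$ in $[u^l(p)]$. Its entries are positive. By freeness and homogenization, there are homogeneous polynomials $g_1,\dots,g_m$ of degree $k-1$ such that $g_i(\alpha^l(\bar p))=1_{i=l}$. Since $k\ge2$, we can write $g_i(\alpha)=\sum_{j=0}^n\alpha_jg_{ij}(\alpha)$ with $g_{ij}$ homogeneous of degree $k-2$.

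Fix $o\in Y$. Take fresh types $b_j$ and $c_{xij}$ for $x\in Y\setminus\{o\}$, $1\le i\le m$, and $0\le j\le n$. Let $T$ consist of these types and the supports of the $\bar p_j$. Set $\bar p_0=0$. For $\delta>0$ and an array $e=(e_{xi})$ with entries in $[-1,1]$, put

$$p_j(e)=\bar p_j+\delta\Bigl(b_j+\sum_{x,i}(1+e_{xi})\,c_{xij}\Bigr),\qquad 0\le j\le n.$$

Define a pure score of order $k-1$ by $U(o,\cdot)=0$ and

$$U(x,M)=\sum_{i,j}\bigl(M(c_{xij})-M(b_j)\bigr)\,g_{ij}\bigl(M(b_0),\dots,M(b_n)\bigr).$$

Then

$$U\Bigl(x,\sum_j\alpha_jp_j(e)\Bigr)=\delta^{k-1}\sum_ie_{xi}\,g_i(\alpha).$$

Write $\alpha^l(e)$ for $\alpha^l(p_1(e),\dots,p_n(e))$, and let $M^l(e)=\sum_j\alpha^l_j(e)p_j(e)$. For small $\delta$ we have $\sum_i|g_i(\alpha^l(e))-1_{i=l}|\le1/2$ for all $e$ and $l$. Hence $e_{xl}\,U(x,M^l(e))\ge\delta^{k-1}/2$ whenever $|e_{xl}|=1$.

The databases $M^l(e)$ form a compact set, and the numbers $\alpha_0^l(e)$ are bounded away from zero. By Lemma 2 there is $N$ such that

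$$S_{xl}(e):=\sigma_{xo}\bigl(M^l(e)+\alpha^l_0(e)N\bigr)$$

equals $e_{xl}$ whenever $|e_{xl}|=1$. The function

$$h_{xl}(e)=\operatorname{dist}(e,\{S_{xl}\le0\})-\operatorname{dist}(e,\{S_{xl}\ge0\})$$

is continuous. Its sign is $S_{xl}(e)$, because both sets are closed by A3. The Poincaré–Miranda theorem gives an $e$ at which every $S_{xl}$ vanishes.

Take $p_j=p_j(e)$ for $j\ge1$, and $p_0=p_0(e)+N$. Only $p_0$ gives weight to $b_0$. Among the others, only $p_j$ gives weight to $b_j$. So these databases are affinely independent. Finally, $\delta$ may be arbitrarily small. □

### Step 2: Two eventualities

Fix distinct $x,y$. Call a pair $(p,q)$ of untied databases a *secant* if the segment between them contains exactly $k$ ties. Write these ties as $(p+r_iq)/(1+r_i)$, call the positive numbers $r_1,\dots,r_k$ the *ratios* of the secant, and put

$$\rho(p,q)=\prod_{i=1}^k(-r_i).$$

Then $\rho(q,p)=1/\rho(p,q)$, and $\rho(p,q)$ has the sign $\sigma(p)\sigma(q)$ by Lemma 1(c). If $t$ is an affine parameter on the line and the ties are at $t_1,\dots,t_k$, then

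$$(1)\qquad \rho(p,q)=\prod_{i=1}^k\frac{t_p-t_i}{t_q-t_i}.$$

The sign changes at each tie of a secant. So, by A3 and Lemma 1, the secants form an open subset of each $\mathbb M_T^2$, on which the ratios are continuous.

**Lemma 4** *Let $q_1,\dots,q_m$ be linearly independent databases and let $\theta=\pm1$. For each $l$, let $r_{l,1},\dots,r_{l,k-1}$ be distinct positive numbers. For every small $\eta>0$ there is a database $s$ with $\sigma(s)=\theta$ such that*

$$\sigma\Bigl(\frac{q_l+rs}{1+r}\Bigr)=\theta\operatorname{sgn}\prod_{i=1}^{k-1}(r-r_{l,i})$$

*for every $l$ and every $r$ of the form $r_{l,i}\pm\eta$. If $\sigma(q_l)=(-1)^k\theta$, then $(q_l,s)$ is a secant with a ratio within $\eta$ of each $r_{l,i}$.*

**Proof:** Take a fresh type $c$ and linear functionals $\beta_0,\beta_1,\dots,\beta_m$ dual to $c,q_1,\dots,q_m$. Let $U(y,\cdot)=0$ and

$$U(x,\cdot)=\theta\Bigl(\beta_0^{k-1}+\sum_l\Bigl(\prod_{i=1}^{k-1}(\beta_0-r_{l,i}\beta_l)-\beta_0^{k-1}\Bigr)\Bigr).$$

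Then $U(x,c)=\theta$ and $U(x,q_l+rc)=\theta\prod_i(r-r_{l,i})$. Apply Lemma 2 to the finite set consisting of $c$ and the databases $(q_l+rc)/(1+r)$ in question, and put $s=c+N$. This proves the first assertion.

By Lemma 1(a) there is a tie with ratio within $\eta$ of each $r_{l,i}$. If $\sigma(q_l)=(-1)^k\theta$, there is one more, between $q_l$ and these. By Lemma 1(b) there are no others. □

The next lemma is the main step of the proof.

**Lemma 5** *If $(p_j,p_{j+1})$ is a secant for $j=1,\dots,n$, where $p_{n+1}=p_1$, then $\prod_{j=1}^n\rho(p_j,p_{j+1})=1$.*

**Proof:** We may assume that $n\ge3$. Number the ratios of $(p_j,p_{j+1})$ as $r_{j,1},\dots,r_{j,k}$, in any order. Starting from a number $a_{1,1}\ne0$, define

$$a_{j+1,i}=-r_{j,i}\,a_{j,i}\quad(j\le n,\ i\le k),\qquad a_{1,i+1}=a_{n+1,i}\quad(i<k).$$

The assertion is that $a_{n+1,k}=a_{1,1}$.

In $\mathbb R^n$, let *face $j$* be the plane spanned by the coordinate axes $j$ and $j+1$, where axis $n+1$ is axis $1$ and $u_{n+1}=u_1$. Let $L_{j,i}$ be the line in face $j$ on which

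$$\ell_{j,i}(u)=1-\frac{u_j}{a_{j,i}}-\frac{u_{j+1}}{a_{j+1,i}}$$

vanishes. It joins the point $a_{j,i}$ of axis $j$ to the point $a_{j+1,i}$ of axis $j+1$, and it has direction $(1,r_{j,i})$. No two of the lines in a face are parallel.

Call the numbered polygon *regular* if the following conditions hold:

- the numbers $a_{1,1},\dots,a_{1,k}$ are distinct;
- for each $j$, the numbers $a_{j,1},\dots,a_{j,k-1}$ are distinct;
- for each $j$, no three of $L_{j,1},\dots,L_{j,k-1}$ are concurrent.

Regularity is an open condition on the ratios $r_{j,i}$ with $i<k$, and it does not depend on $a_{1,1}$.

*Regular polygons.* Fix $a_{1,1}$ so small that all the points where a line $L_{j,i}$, $i\le k$, meets an axis or another line of its face lie in $(-1,1)^n$. Mark the following points, in this order:

1. the $k$ points $a_{1,i}$ on axis $1$;
2. the $k-1$ points $a_{j,i}$, $i<k$, on each other axis $j$;
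3. the points $L_{j,i}\cap L_{j,i'}$, $i<i'<k$, in each face $j$.

By regularity, the points of the third kind lie off the axes. To points of the three kinds assign, respectively, the polynomials

$$\prod_{h\le k,\,h\ne i}(u_1-a_{1,h}),\qquad u_j\prod_{h<k,\,h\ne i}(u_j-a_{j,h}),\qquad u_ju_{j+1}\prod_{h<k,\,h\ne i,i'}\ell_{j,h}(u).$$

Each has degree $k-1$, is nonzero at its own point, and vanishes at all earlier points. So the marked points are free. (Interpolation at the intersections of lines is a device of Chung and Yao (1977).)

The marked points depend continuously on the polygon. By Lemma 3 we can perturb the polygon arbitrarily little, within a fixed $\mathbb M_T^n$, and choose $p_0$ so that $[u]$ is a tie at every marked point $u$ of the perturbed polygon. Since $\rho$ is continuous, it suffices to prove the assertion for the perturbed polygon. We keep the same notation for it, and consider only points $u\in(-1,\infty)^n$.

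For $i<k$, the line $L_{j,i}$ carries $k$ marked points: two on the axes and $k-2$ intersections. Its image in $\mathbb M$ ends at $(p_j+r_{j,i}p_{j+1})/(1+r_{j,i})$, which is a further tie. By Lemma 1(b), the image consists of ties.

On face $j$ define

$$\tau_j(u)=\sigma([u])\cdot\operatorname{sgn}\prod_{i<k}\ell_{j,i}(u).$$

For $j<n$, the functions $\tau_j$ and $\tau_{j+1}$ agree on axis $j+1$.

Consider the dilated lines $\lambda L_{j,k}$, for $\lambda$ near $1$. Except for finitely many $\lambda$, such a line meets $L_{j,1},\dots,L_{j,k-1}$ at $k-1$ distinct points of $(-1,1)^n$, all off the axes. Its image then contains $k$ ties, namely the images of these points and the endpoint $(p_j+r_{j,k}p_{j+1})/(1+r_{j,k})$. By Lemma 1, either the image consists of ties, or $\sigma([u])$ changes sign along it exactly where $\prod_{i<k}\ell_{j,i}$ does. In both cases $\tau_j$ takes the same value at the two points where $\lambda L_{j,k}$ meets the axes. Going through all the faces, we obtain

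$$(2)\qquad \tau_1(\lambda a_{1,k})=\tau_n(\lambda a_{n+1,k}),$$

where both arguments denote points of axis $1$.

The image of axis $1$ contains $k$ ties and ends at the untied database $p_1$. By Lemma 1, on this axis

$$\sigma([u])=\theta\operatorname{sgn}\prod_{i\le k}(1-u_1/a_{1,i})$$

for some $\theta=\pm1$. The product defining $\tau_1$ has the roots $a_{1,1},\dots,a_{1,k-1}$ on this axis, and the product defining $\tau_n$ has the roots $a_{1,2},\dots,a_{1,k}$. Away from the ties we therefore have

$$\tau_1=\theta\operatorname{sgn}(1-u_1/a_{1,k}),\qquad \tau_n=\theta\operatorname{sgn}(1-u_1/a_{1,1}).$$

By (2), the numbers $1-\lambda$ and $1-\lambda a_{n+1,k}/a_{1,1}$ have the same sign for all but finitely many $\lambda$ near $1$. Hence $a_{n+1,k}=a_{1,1}$.

*Arbitrary polygons.* Let $q_1,\dots,q_m$ be any closed polygon of secants. Put $q'=q_1+\delta c$, with $c$ fresh and $\delta>0$ small. Then $(q',q_2)$ is a secant, and $q',q_1$ are linearly independent and have the same sign. By Lemma 4 there are secants $(q_1,s)$ and $(s,q')$, and $k-1$ ratios of each can be prescribed with any accuracy. Consider the two closed polygons

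$$(q',q_2,\dots,q_m,q_1,s)\qquad\text{and}\qquad(q',q_2,q_1,s).$$

We claim that both can be made regular. Prescribe the ratios of $(q_1,s)$ arbitrarily. Then choose the ratios $r_1,\dots,r_{k-1}$ of the last side $(s,q')$ one at a time. In either polygon, with $n$ sides, the choice of $r_1,\dots,r_{i-1}$ determines $a_{j,i}$ for all $j\le n$. As $r_i$ varies, $L_{n,i}$ rotates about its point on axis $n$, which lies on no earlier line of that face. The numbers $a_{j,i+1}$, $j\le n$, are fixed nonzero multiples of $r_i$, and the lines $L_{j,i+1}$, $j<n$, move parallel to themselves. So only finitely many values of $r_i$ create a coincidence forbidden by regularity. Since regularity is an open condition, the claim follows.

The assertion thus holds for both polygons. Cancelling their common sides gives

$$\rho(q_2,q_3)\cdots\rho(q_m,q_1)=\rho(q_2,q_1),$$

which is the assertion for $q_1,\dots,q_m$. □

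From now on, a *polynomial* on $\mathbb M$ is a function whose restriction to every $\mathbb M_T$ is a polynomial of degree at most $k$.

**Lemma 6** *There is a polynomial $Q$ on $\mathbb M$ with $\operatorname{sgn}Q=\sigma$. Every polynomial that vanishes at all ties is a multiple of $Q$.*

**Proof:** Consider the graph whose vertices are the untied databases and whose edges are the secants. By Lemma 4, both signs occur and every vertex has a neighbor. Two linearly independent databases of the same sign have a common neighbor. Two proportional ones are each independent of a third, obtained by adding a little of a fresh type to one of them. Hence any two databases of the same sign are joined by a path.

By Lemma 5 there is a function $f$ on the vertices such that $\operatorname{sgn}f=\sigma$ and

$$(3)\qquad f(p)=\rho(p,q)f(q)\quad\text{for every secant }(p,q).$$

*The function $f$ is locally polynomial.* Let $(p,q)$ be a secant in $\mathbb M_T$. Take neighborhoods $A$ of $p$ and $B$ of $q$ in $\mathbb M_T$ such that all pairs in $A\times B$ are secants. By (1) and (3), on any line that meets both sets, $f$ agrees on $A\cup B$ with a single polynomial in one variable of degree $k$.

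Choose $p^\circ$ in the interior of $A$, and a basis of $\mathbb R^T$ consisting of vectors that lead from $p^\circ$ to interior points of $B$. In the corresponding coordinates, $f$ is a polynomial of degree at most $k$ in each variable separately near $p^\circ$. By Lagrange interpolation it agrees there with a polynomial $P$ in all the variables. The degree of $P$ is at most $k$ along an open set of directions from $p^\circ$, so its total degree is at most $k$.

Following the lines from $p^\circ$ shows that $f=P$ on $B$. Following the lines from an interior point of $B$ then shows that $f=P$ on $A$.

Thus the same polynomial gives $f$ near both ends of a secant. These polynomials are compatible as $T$ grows, and every path lies in some $\mathbb M_T$. So there are polynomials $Q^+$ and $Q^-$ on $\mathbb M$ such that $f=Q^+$ wherever $\sigma=1$, and $f=Q^-$ wherever $\sigma=-1$.

*Both polynomials vanish at every tie.* Let $z$ be a tie. Apply Lemma 4 to $z$ alone, once with each value of $\theta$. Each resulting segment has $k$ ties, counting $z$, and hence no others. We obtain untied databases $s^+$ and $s^-$ such that the points close to $z$ on the segment from $z$ to $s^\pm$, other than $z$, have sign $\pm1$.

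Let $p$ tend to $z$ along the segment to $s^+$. For each small $r>0$, A3 implies that $(p+rs^-)/(1+r)$ eventually has sign $-1$. The other $k-1$ sign changes on the segment to $s^-$ also persist. Hence $(p,s^-)$ is eventually a secant, its smallest ratio tends to zero, and its other ratios are bounded. By (3), $Q^+(p)=f(p)$ tends to zero. So $Q^+(z)=0$, and likewise $Q^-(z)=0$.

*Conclusion.* Put $Q=Q^+$, and take a secant $(p,q)$ with $\sigma(q)=1$. Let $P$ be a polynomial that vanishes at all ties. By (1), for all $p'$ near $p$ in any $\mathbb M_T$ containing the secant,

$$P(p')=\rho(p',q)P(q)\qquad\text{and}\qquad Q(p')=\rho(p',q)Q(q).$$

Since $Q(q)>0$, it follows that $P=(P(q)/Q(q))\,Q$ everywhere.

In particular, $Q^-$ is a multiple of $Q$. Along the secant, $Q$ has $k$ simple roots at the ties, so it has the sign $\sigma$ there. The secant contains a point with $\sigma=-1$, at which both $Q$ and $Q^-$ are negative. The multiple is therefore positive, and $\operatorname{sgn}Q=\sigma$ on all of $\mathbb M$. □

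### Step 3: Many eventualities

Choose polynomials $Q_{xy}=-Q_{yx}$ as in Lemma 6. If $|X|=2$, the theorem follows, so let $|X|\ge3$.

Applying A4 to scores of the form $\gamma_xM(c)^{k-1}$ shows that every strict ranking of at most four eventualities occurs. Hence, for distinct $o,x,y,z$, the polynomials $Q_{xo},Q_{yo},Q_{zo}$ take every pattern of strict signs, and so are linearly independent. Likewise, $Q_{xo}$ and $Q_{yo}$ are linearly independent for distinct $o,x,y$.

**Lemma 7** *For distinct $x,y,z$, some combination of $Q_{xy},Q_{yz},Q_{zx}$ with positive coefficients is zero.*

**Proof:** Let $\mathbf Q=(Q_{xy},Q_{yz},Q_{zx})$, and let $Z\subset\mathbb R^3$ be the closure of the set of positive multiples of its values. We first show that $Z$ is a linear subspace. It suffices to show that $\mu_1\mathbf Q(\bar p_1)+\mu_2\mathbf Q(\bar p_2)\in Z$ for all databases $\bar p_1,\bar p_2$ and all sufficiently small real $\mu_1,\mu_2$.

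Fix distinct $b_1,\dots,b_{k-1}\in(-1,-1/2)$. Choose distinct $a_1,\dots,a_k\in(-1,1)$ such that $\prod(-a_i)=\mu_1\prod(-b_i)$. The points $(a_i,0)$ and $(0,b_i)$ are free, as in the proof of Lemma 5. Lemma 3 gives $p_1,p_2$ arbitrarily close to $\bar p_1,\bar p_2$, and a database $p_0$, such that

$$G(u)=(3+u_1+u_2)^k\,\mathbf Q([u])$$

vanishes at all these points. The components of $G$ are polynomials of degree at most $k$, and the coefficient of $u_j^k$ is $\mathbf Q(p_j)$.

On the first axis this gives $G(u_1,0)=\mathbf Q(p_1)\prod(u_1-a_i)$, which determines $G(0,0)$. On the second axis it then gives

$$G(0,u_2)=\prod_{i<k}(u_2-b_i)\cdot\bigl(\mu_1\mathbf Q(p_1)+u_2\mathbf Q(p_2)\bigr).$$

At $u_2=\mu_2$ the product is positive. So $\mu_1\mathbf Q(p_1)+\mu_2\mathbf Q(p_2)\in Z$, and we may pass to the limit.

By transitivity, no value of $\mathbf Q$ has three positive coordinates. The same is then true of every point of $Z$. Gordan's theorem gives a nontrivial nonnegative combination of the coordinates that vanishes on $Z$. No coefficient is zero, since any two of the three polynomials are linearly independent. □

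The rest of the argument follows GS. Fix $o\in X$. By Lemma 7, for distinct $x,y\ne o$ there is a unique $\lambda_{xy}>0$ such that $Q_{xy}$ is a positive multiple of $Q_{xo}-\lambda_{xy}Q_{yo}$. Clearly $\lambda_{yx}=1/\lambda_{xy}$. Put $\lambda_{xx}=1$.

For distinct $x,y,z\ne o$, the polynomials $Q_{xy},Q_{yz},Q_{zx}$ are linearly dependent, whereas $Q_{xo},Q_{yo},Q_{zo}$ are not. Computing the determinant gives $\lambda_{xy}\lambda_{yz}\lambda_{zx}=1$.

Fix $w\ne o$, and define $V(o,\cdot)=0$ and $V(x,\cdot)=\lambda_{wx}Q_{xo}$ for $x\ne o$. For distinct $x,y\ne o$,

$$V(x,\cdot)-V(y,\cdot)=\lambda_{wx}\,(Q_{xo}-\lambda_{xy}Q_{yo})$$

is a positive multiple of $Q_{xy}$. This proves $(*)$.

Suppose that $V'$ also satisfies $(*)$. Subtracting $V'(o,\cdot)$, we may assume that $V'(o,\cdot)=0$. By Lemma 6, $V'(x,\cdot)=\mu_xV(x,\cdot)$ with $\mu_x>0$ for each $x\ne o$, and $V'(x,\cdot)-V'(y,\cdot)$ is a multiple of $V(x,\cdot)-V(y,\cdot)$. Linear independence gives $\mu_x=\mu_y$. Conversely, the transformations in the theorem clearly preserve $(*)$. □□

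**Proof of Corollary 2:** If an extension exists, restrict the score given by Theorem 1.

Conversely, start from a score $V$ of order $k$ and enlarge the set of types in countably many stages. At each stage, consider every finite set $T$ of existing types, every $Y\subset X$ with at most four elements, and every pure score $U$ of order $k-1$ on $Y$ that depends only on $M|_T$. For each such choice add a new type $c$, and add the term $M(c)U(x,M)$ to $V(x,M)$ for $x\in Y$. The result is a score of order $k$ that extends the original one, so A1–A3 hold.

Let $Y,U,F$ be as in A4, and let the finite set $T$ contain the supports of all members of $F$. Take the type $c$ that was added for the restriction of $U$ to $T$, at a stage when all of $T$ already existed. For $M\in F$, $x\in Y$, and $t>0$,

$$V(x,M+tc)=V(x,M)+t\,U(x,M).$$

A large multiple of $c$ therefore serves as $N$. □

**Proof of Proposition 3:** For the first assertion let $X=\{x,y\}$, fix two types $a,b$, and let $\sigma(M)$ be the sign of $M(a)-e^{M(b)}$. Along any segment this function is affine or strictly concave, so A2 holds. A1 and A3 hold, and both strict rankings occur. A representing polynomial of any degree would vanish on an arc of the graph of the exponential function, and hence on all of $\mathbb M_{\{a,b\}}$. This is impossible.

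For the second assertion let $X$ be finite, with $|X|\ge3$. Give each eventuality $x$ two types of its own, $s_x$ and $f_x$. Put $a_x=1+M(s_x)$ and $b_x=1+M(f_x)$, and rank eventualities by $a_x/b_x$. Each pair is compared by the quadratic $a_xb_y-a_yb_x$. So A1–A3 hold, and every strict ranking occurs.

Each of these quadratics is irreducible, and its zero set contains a smooth hypersurface in the open orthant. Any quadratic with the same signs is therefore a positive multiple of it. For three eventualities, the three quadratics are linearly independent, whereas the three differences of a score sum to zero. □

**Proof of Remark 4:** By A4 there is $p$ with $x\succ_py$. Take a type $c$ outside its support, and put $M_j=((k+1-j)p+jc)/(k+1)$. Some homogeneous polynomial of degree $k-1$ has sign $(-1)^j$ at $M_j$ for $j=1,\dots,k$. By A4 there is $N$ such that $\sigma(M_j+jN)=(-1)^j$ for these $j$. The same equality holds for $j=0$, and the databases $M_j+jN$ lie in order on a segment. □

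**Proof of Remark 5:** Normalize $V$ so that $V(o,\cdot)=0$. By uniqueness, $V(x,2M)=\lambda V(x,M)$ for some $\lambda$ and all $x,M$. So all the $V(x,\cdot)$ are homogeneous of one degree. By Remark 4 this degree is $k$. □
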